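# Quantum query cost of elliptic solution states: a threshold at Lipschitz coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Preconditioning makes the condition number $\kappa$ of a discretized elliptic partial differential equation (PDE) independent of the grid, but recovering the solution state from the preconditioned solution can cost as much as $\sqrt\kappa$. Here we determine when this cost can be avoided. We treat the periodic finite-difference discretization of $-\nabla\cdot(a\nabla u)+u=b$ in fixed dimension $d$, with $1/2\le a\le2$, and count queries to $a$ when $b$ is known. If $a$ has Lipschitz constant $L$ and $b$ has bandwidth $k$, then $O(\min\{L,k\}\log(1/\varepsilon))$ queries prepare the normalized solution to error $\varepsilon$. At constant error, this is optimal up to a constant factor for $d\ge3$ and up to a subpolynomial factor for $d\le2$. For Hölder exponent $s\le1$ and worst-case $b$, the cost therefore grows with exponent $1-s$ in the number $N$ of grid points per side. The lower bounds also hold for estimating the norm of the solution, so no auxiliary encoding avoids them. For block-encoded coefficients within $O(1/\log^2N)$ of a constant, we further determine the query cost of each individual $b$, up to logarithmic factors and a doubling of that neighborhood.

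---

A quantum computer usually solves a linear PDE by applying a quantum linear-system algorithm (QLSA) to a discretization $Au=b$. The output is a normalized state $|u\rangle$, from which expectation values are measured. The best QLSAs have a cost linear in the condition number $\kappa$ of $A$ [1, 2]. For a second-order elliptic equation on a grid with $N$ points per side, $\kappa=\Theta(N^2)$.

Bagherimehrab *et al.* [3] proposed to remove this dependence, for arbitrary $b$, with a diagonal preconditioner in a wavelet basis. They noticed an obstacle: the preconditioner must be applied once more to recover $|u\rangle$, which can take order $N$ rounds of amplitude amplification [3, Appendix B]. They therefore replaced $|u\rangle$ by an auxiliary state from which $u^\dagger Mu$ is to be extracted. Later work pointed out that multiplying separate block-encodings cancels the benefit of a preconditioner [4–6], and instead built the preconditioned operator from the coefficients of the PDE [4, 5, 7]. Linear functionals of $u$ can now be estimated to additive error at a cost polylogarithmic in $N$ [4]. The obstacle to recovering $|u\rangle$ remains, however, and Deiml and Peterseim single out quadratic observables as a difficulty [4, Sec. 5.1].

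Earlier lower bounds do not decide whether the obstacle is real. The matrices behind the $\Omega(\kappa)$ bounds [1, 8] are not discretized PDEs. Other bounds count accesses to the right-hand side [9, 10], treat the solver as a black box [11], or concern one way of composing block-encodings [6]. To our knowledge, no bound polynomial in $N$ was known when $b$ is fully known and the algorithm can read the coefficients of a uniformly elliptic operator exactly.

In this paper, we show that the answer depends on how fast the coefficients vary. For rough coefficients the obstacle is real: every quantum algorithm needs $\Omega(N)=\Omega(\sqrt\kappa)$ coefficient queries in dimension $d\ge3$, and $N^{1-o(1)}$ queries for $d\le2$. This holds even when $b$ is a known sine wave. For coefficients with a bounded Lipschitz constant, $O(\log(1/\varepsilon))$ coefficient queries prepare $|u\rangle$ itself for every $b$. The Lipschitz constant governs the whole range between these cases.

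The algorithm divides the preconditioner unequally between the two sides of $A$. Above the frequency $L$, all further scaling is moved to the left, where it acts on the known vector $b$ and costs no coefficient queries. One-sided preconditioning for regular coefficients is a classical idea [12], and Tong *et al.* [13] used it in quantum algorithms for operators with a fast-invertible principal part. Our version covers a variable principal part and any value of $L$.

The lower bounds use a resonance. An oscillation of the coefficient, multiplied by an oscillating gradient, produces a slowly varying flux, which the inverse operator amplifies. A bias of order $1/\min\{L,k\}$ in a random microstructure then changes the solution state completely. For $d\ge3$ we control the random fluctuations with the variance method of stochastic homogenization [14]. In lower dimensions we suppress them with the recursive strings that Ambainis *et al.* used for Dyck languages [15].

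*Notation.*—The grid consists of the $N^d$ points of spacing $1/N$ in the unit torus, where $N=2^n$ and $d$ is fixed. Inner products and norms $\|\cdot\|_p$ use the uniform probability measure, and $\|\cdot\|=\|\cdot\|_2$. Kets are always normalized. We write $\nabla_if(x)=N[f(x+e_i/N)-f(x)]$, stack these differences into $\nabla$, and put $H=\nabla^T\nabla+1$. A function used as a matrix means the corresponding diagonal matrix. Positive constants $c,C$ depend only on $d$. Query counts are expected values, maximized over inputs.

*Outline.*—We first specify the problem, then present the algorithm and its complexity. Next we derive the lower bounds and treat individual right-hand sides. We close with a discussion. The lemmas are proved in the appendices.

*The problem.*—We consider the system $Au=b$ with real $b\ne0$ and
$$A=\sum_{i=1}^d\nabla_i^Ta_i\nabla_i+1=:\nabla^Ta\nabla+1, \tag{1}$$
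so there is one coefficient value for each grid edge. For $1\le L\le2N$, let $\mathcal C_L$ be the class of coefficients satisfying
$$\tfrac12\le a_i\le2,\qquad |\nabla_ja_i|\le L\quad\text{for all }i,j.$$
The second condition is vacuous at $L=2N$. Throughout the class, $H/2\le A\le2H$.

We say that $b$ has bandwidth $k$, where $1\le k\le N/2$, if its Fourier coefficients vanish for $|\xi|_\infty>k$. Every $b$ has bandwidth $N/2$. We set
$$r:=\min\{L,k\}.$$
A *coefficient query* returns the exact value $a_i(x)$, a rational number with $O(n)$ bits, and may be made in superposition. A block-encoding of $A$ with normalization $O(N^2)$ costs $O(1)$ such queries. Lower bounds on coefficient queries thus also apply to the input model of Ref. [3].

*The algorithm.*—Put $K=4dL$ and define the Fourier multipliers
$$R=(1+\nabla^T\nabla/K^2)^{-1/2},\qquad S=RH^{-1/2},\qquad Z=RH^{1/2}. \tag{2}$$
The system becomes $B(Zu)=Sb$, where $B=SAZ^{-1}$. At frequencies of order $2^j$, the left factor $S$ is of order $2^{-j}\min\{1,L2^{-j}\}$, and the right factor $Z^{-1}$ is of order $\max\{2^{-j},1/L\}$. For $L\approx N$, both reduce to the scaling $2^{-j}$ of Ref. [3]. For smaller $L$, the right factor has condition number only $O(L)$, while $B$ remains well conditioned.

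**Lemma 1.** *For $a\in\mathcal C_L$ we have $\|B^{-1}\|\le4$. A block-encoding of $B$ with normalization $O(1)$ and error $\delta$ can be implemented with $O(1)$ coefficient queries and $\mathrm{poly}(n,\log(1/\delta))$ gates.*

The cost of undoing $Z$ is also limited by the bandwidth of $b$.

**Lemma 2.** *If $a\in\mathcal C_L$ and $b$ has bandwidth $k$, then $Z\ge1$, $\|Zu\|\le Cr\|u\|$ and $\|Sb\|\ge c(r/k^2)\|b\|$.*

Factor $Z=Z_1Z_2$ with $Z_1=\min\{Z,r\}$ and $Z_2=\max\{1,Z/r\}$, where the minimum and maximum act on eigenvalues. The algorithm applies a QLSA to
$$(BZ_1)(Z_2u)=Sb \tag{3}$$
and then applies the contraction $Z_2^{-1}$ by postselection.

*Complexity.*—Given a block-encoding of a matrix with singular values in $[1/\kappa',1]$, an optimal QLSA prepares the solution to error $\varepsilon$ with $O(\kappa'\log(1/\varepsilon))$ calls to the block-encoding and to the preparation of the right-hand side [2]. By Lemma 1, Eq. (3) has $\kappa'=O(r)$. By Lemma 2, the postselection succeeds with probability
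$$\frac{\|u\|^2}{\|Z_2u\|^2}\ge\frac{\|u\|^2}{\|u\|^2+\|Zu\|^2/r^2}\ge c.$$
It therefore multiplies the error and the expected cost by constants. This gives our first theorem.

**Theorem 1.** *Let $a\in\mathcal C_L$, let $b$ have bandwidth $k$, and let $0<\varepsilon\le1/4$. A state within trace distance $\varepsilon$ of $|u\rangle$ can be generated with $O(r\log(1/\varepsilon))$ coefficient queries, as many uses of a circuit preparing $|Sb\rangle$ and its inverse, and $r\,\mathrm{poly}(n,\log(1/\varepsilon))$ further gates.*

Amplitude estimation then gives $\langle u|M|u\rangle$ to error $\varepsilon$ with $(r/\varepsilon)\,\mathrm{polylog}(1/\varepsilon)$ coefficient queries, for any known observable with $\|M\|\le1$.

The state $|Sb\rangle$ does not depend on $a$, but its gate cost depends on how $b$ is given. If only a black box preparing $|b\rangle$ is available, Lemma 2 and fixed-point amplitude amplification [16] give a total of $k^2\,\mathrm{polylog}(k/\varepsilon)$ calls to it. Order $k^2$ calls are necessary even for $a=1$, by a known argument [9]. Indeed, take a unit eigenvector $\chi$ of $H$ with bandwidth $k$ and eigenvalue $h=\Theta(k^2)$. The right-hand sides $\chi\pm1/h$ are $O(1/h)$ apart and have orthogonal solutions.

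*Lower bounds.*—Losing only constant factors, we decrease $k$ and $r$ to powers of two with $r\le k\le N/16$. Let $\theta=\gamma r/k$, where $\gamma$ is a sufficiently small rational constant. The constants $c,C$ in the next lemma do not depend on $\gamma$. Put
$$\chi=\sqrt2\sin(2\pi kx_1),\qquad \psi=\sqrt2\sin(2\pi x_1),\qquad b=H\chi.$$
Then $b$ is a multiple of $\chi$, and $u=\chi$ when $a=1$. Since $H/2\le A\le2H$, we always have
$$\tfrac12\le\langle\chi,u\rangle\le2. \tag{4}$$
Call a coefficient *quiet* if $\|u-\chi\|\le1/10$ and *loud* if $\|u\|\ge20$. The squared overlap of $|u\rangle$ with $|\chi\rangle$ is at least $0.99$ in the first case and at most $0.01$ in the second.

Let $\operatorname{tent}(t)=\max\{0,1-|2t-1|\}$. Divide the torus into $k^d$ cubes $Q$ of side $1/k$, and let $\varphi_Q$ be the translate to $Q$ of $\operatorname{tent}(4kx_1)\prod_{i\ge2}\operatorname{tent}(kx_i)$. For signs $z_Q=\pm1$, set
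$$a_1=\dots=a_d=1+\theta\sum_Qz_Q\varphi_Q. \tag{5}$$
These coefficients lie in $\mathcal C_L$, because their differences are at most $C\theta k=C\gamma r$. Let $\omega_Q$ be the value of $\cos(2\pi x_1)$ at the lowest corner of $Q$. For $|\mu|\le1$, let $\nu_\mu$ be the distribution under which the $z_Q$ are independent with means $\mu\omega_Q$.

**Lemma 3.** *Let $d\ge3$, let $k$ be sufficiently large, and let $0\le t\le\gamma r$. Under $\nu_\mu$ with $\mu=-t/(\gamma r)$, the solution $u$ and its Fourier component $X=\langle\psi,u\rangle$ satisfy*
$$\mathbb E\|u-\chi\|^2\le C(\theta^2+t^2),\qquad \mathbb EX\ge ct,\qquad \operatorname{Var}X\le C\gamma^2r^2k^{-d}.$$
*Moreover, $\mathbb EX=0$ when $t=0$.*

For lower dimensions we use structured strings. Fix an odd number $m$. A single sign is *balanced of depth zero*. A string is *balanced of depth $j$* if it consists of $m$ balanced strings of depth $j-1$ and its total sum is $\pm1$.

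**Lemma 4.** *Let $d\ge1$ and let $r$ be sufficiently large. Put $j=\lfloor\sqrt{\log_2r}\rfloor$, and let $m$ be the largest odd integer with $m^{j+3}\le r$. To each balanced string of depth $j$ one can assign a coefficient in $\mathcal C_L$, with $\|a-1\|_\infty\le2\theta$, that is quiet if the sum is $-1$ and loud if the sum is $+1$. Each value $a_i(x)$ depends on at most one symbol of the string.*

Each lemma turns a PDE solver into an algorithm for a hard query problem.

**Theorem 2.** *There are constants $r_0,\varepsilon_0>0$, depending only on $d$, with the following property. Whenever $r=\min\{L,k\}\ge r_0$, there is a sine wave $b$ of bandwidth $k$ for which the bounds below hold for every quantum algorithm that knows $b$ and is correct on $\mathcal C_L$.*

*(i) Preparing $|u\rangle$ within trace distance $1/4$ takes $\Omega(r)$ coefficient queries if $d\ge3$, and at least $r\,2^{-O(\sqrt{\log r})}$ if $d\le2$. The same holds for estimating $\|u\|$ within a factor of two with probability $2/3$.*

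*(ii) If $d\ge3$ and $rk^{-d/2}\le\varepsilon\le\varepsilon_0$, there is a known observable $M$ of norm one for which estimating $\langle u|M|u\rangle$ within $\varepsilon$ with probability $2/3$ takes $\Omega(r/\varepsilon)$ coefficient queries.*

*Proof.* Stopping an algorithm at 100 times its expected cost changes probabilities by at most $0.01$. We may therefore assume that it makes at most $T$ queries. Either task in (i) distinguishes quiet from loud coefficients, with error probability at most $0.35$.

Let $d\ge3$. By Lemma 3 and the inequalities of Markov and Chebyshev, the coefficient (5) is quiet with probability $0.99$ at $t=0$, and loud with probability $0.99$ when $t$ is a large constant. Each value of $a$ depends on one sign. The acceptance probability is thus a multilinear polynomial in $z$ of degree at most $2T$ [17]. Its mean under $\nu_\mu$ is a polynomial $P(\mu)$ of degree at most $2T$, with values in $[0,1]$ on $[-1,1]$. Bernstein's inequality gives
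$$|P(\mu)-P(0)|\le CT|\mu|\qquad(|\mu|\le1/2). \tag{6}$$
At $\mu=-t/(\gamma r)$ the left side is bounded below by a constant, so $T=\Omega(r)$.

For (ii), take $M=|\chi\rangle\langle\psi|+|\psi\rangle\langle\chi|$, whose expectation is $2X\langle\chi,u\rangle/\|u\|^2$. For $t\le1$, Lemma 3 gives $\|u\|\le C$ and $|X-\mathbb EX|\le\varepsilon$ with probability $0.98$. On this event, Eq. (4) shows that the expectation is at most $4\varepsilon$ at $t=0$. It is at least $7\varepsilon$ when $t$ is a sufficiently large constant multiple of $\varepsilon$, and we choose $\varepsilon_0$ so that this $t$ is at most one. Equation (6) now gives $T=\Omega(r/\varepsilon)$.

Let $d\le2$. By Lemma 4, the algorithm finds the sum of a balanced string. Such a string has $((m+1)/2)^j$ positions at which the symbol and all enclosing blocks have the same sign as the total. Flipping one of these symbols gives a balanced string with the opposite sum. The adversary theorem [18] says that if every input has at least $p$ neighbors at Hamming distance one with the opposite answer, then $\Omega(p)$ queries are needed. Here $p\ge(m/2)^j\ge4^{-j}r^{j/(j+3)}=r\,2^{-O(\sqrt{\log r})}$. ∎

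Taking $k=N/2$ gives the threshold in the title.

**Corollary.** *Fix $0\le s\le1$, and consider coefficients in $[1/2,2]$ with $|a_i(x)-a_i(y)|\le|x-y|^s$. For the worst known right-hand side, preparing $|u\rangle$ within trace distance $1/4$ takes $\Theta(N^{1-s})=\Theta(\kappa^{(1-s)/2})$ coefficient queries if $s<1$ and $d\ge3$. It takes $N^{1-s-o(1)}$ queries if $s<1$ and $d\le2$, and $O(1)$ queries if $s=1$.*

Indeed, these coefficients lie in $\mathcal C_L$ with $L=N^{1-s}$. The hard coefficients for this $L$ differ from $1$ by at most $C\gamma N^{-s}$, so they satisfy the Hölder condition.

*Individual right-hand sides.*—We next ask which right-hand sides are hard. Here we use a weaker oracle, a block-encoding of the coefficient, as in Refs. [4, 5]. On the edge $(i,x)$, it applies to an ancilla qubit the reflection
$$\begin{pmatrix}\alpha&\sqrt{1-\alpha^2}\\ \sqrt{1-\alpha^2}&-\alpha\end{pmatrix},\qquad \alpha=a_i(x)/4.$$
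Let $\eta=c_0/n^2$ for a small constant $c_0$, and let $\mathcal N_\eta$ consist of all real coefficients with $\|a-1\|_\infty\le\eta$. Write $u_a=A^{-1}b$ and $u_0=H^{-1}b$, and define
$$\sigma=\big\|H^{-1/2}|\nabla u_0|\big\|,\qquad \rho(b)=\frac{\sigma}{\min_{a\in\mathcal N_\eta}\|u_a\|}. \tag{7}$$
Here $|\nabla u_0|$ is the pointwise length of the gradient. Taking the length removes the cancellations that a resonant coefficient could also remove.

Put $J=H^{-1}\nabla^T$, $\Gamma=\nabla J$ and $e=a-1$. The next lemma gives a weighted norm in which the perturbation series for $u_a$ is controlled by $\sigma$. It also shows that $\sigma$ is nearly attained by the first-order term.

**Lemma 5.** *Suppose $\sigma>0$. There is a positive diagonal matrix $W$, depending only on $b$, such that*
$$\|W\nabla u_0\|\le4\sigma,\qquad \|W\Gamma W^{-1}\|\le Cn,\qquad \|JW^{-1}\|\le1.$$
*There is also a real function $z$ on the edges with $|z|\le1$ and $\|Jz\nabla u_0\|\ge c\sigma/\sqrt n$.*

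**Theorem 3.** *For every known $b$, the state $|u_a\rangle$ can be prepared within trace distance $\varepsilon$ for all $a\in\mathcal N_\eta$ with $(1+\rho(b))\,\mathrm{poly}(n,\log(1/\varepsilon))$ uses of the block-encoded coefficient, other gates not being counted. If $\rho(b)\ge Cn^{5/2}$, preparing it within trace distance $1/4$ for all $a\in\mathcal N_{2\eta}$ takes $\Omega(\rho(b)/\sqrt n)$ uses.*

*Proof.* If $\sigma=0$, then $u_a=u_0$ and no query is needed. Otherwise, iterating $u_a=u_0-Je\nabla u_a$ gives
$$u_a=u_0-\sum_{j\ge0}(JW^{-1})\,e\,(-W\Gamma W^{-1}e)^j\,W\nabla u_0,$$
because $W$ commutes with $e$. On $\mathcal N_\eta$, uniform singular-value amplification [16, Theorem 30] block-encodes $e/(2\eta)$ to error $\delta$ with $O(n^2\log(n/\delta))$ queries. All other factors are known. By Lemma 5, the $j$th term can be prepared with normalization at most $\sigma2^{-j}$.

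The whole sum thus has normalization at most $\|u_0\|+2\sigma\le\|u_a\|+4\sigma$, and $O(1+\rho)$ rounds of amplitude amplification suffice. Also, $\sigma\le\|\nabla u_0\|\le2\|H^{1/2}u_a\|$ gives $\rho\le CN$. We may therefore truncate the series after $O(n+\log(1/\varepsilon))$ terms. This proves the upper bound.

For the lower bound, let $a$ attain the minimum in Eq. (7). Take $z$ from Lemma 5, and put $y=Jz\nabla u_0$ and $u(t)=u_{a+tz}$ for $|t|\le\eta$. With $e=a+tz-1$,
$$u'(t)=-J(1+e\Gamma)^{-1}z(1+\Gamma e)^{-1}\nabla u_0.$$
Lemma 5 gives $\|u'(t)+y\|\le Cn\eta\sigma\le\|y\|/100$.

Let $\tau=\|u(0)\|/\|y\|$. Then $\tau\le C\sqrt n/\rho$, so the assumption on $\rho$ ensures $100\tau\le\eta$. At $t=\pm100\tau$, the vector $u(t)$ equals $-ty$ up to a relative error of $0.02$. Hence $\langle y,u(t_0)\rangle=0$ for some $t_0$ between these values. The states at $t_0$ and at $100\tau$ have overlap at most $0.02$, while their oracles differ by $O(\tau)$ in norm. The hybrid argument [19] gives $\Omega(1/\tau)$ queries. ∎

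For example, a point source in three dimensions has $\rho=O(1)$, whereas Gaussian white noise has $\rho=\Omega(\sqrt N)$ with probability at least $0.9$ (Appendix D). Both have a flat power spectrum. In this input model, the cost therefore cannot be read off from the weights of $b$ on the eigenspaces of $H$, and most right-hand sides are hard.

*Conclusion and discussion.*—We have determined how far the goal of Ref. [3], a cost independent of $\kappa$ with no assumption on $b$, can be met for the system (1). Measured in coefficient queries, it can be met for Lipschitz coefficients, with the ordinary solution state as output. It fails for every smaller Hölder exponent. For rough coefficients in one dimension, there is not even a polynomial saving over reading the whole input.

The norm bound in Theorem 2 concerns the case $M=1$ of $u^\dagger Mu$, and it applies whatever intermediate state an algorithm prepares. An auxiliary state that costs $\mathrm{polylog}(N)$ calls to a block-encoding of $A$ must be used at least $N^{1-o(1)}$ times, in the worst case, to give this quantity to constant relative error. There is no conflict with the algorithms of Refs. [4, 5], whose errors are measured against the size of the data or in the energy norm.

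Three questions remain open. Our bounds for $d\le2$ differ by a subpolynomial factor. We have not shown that the factor $\log(1/\varepsilon)$ in Theorem 1 is necessary. Finally, the upper bound in Theorem 3 covers only nearly constant coefficients, and we do not know which quantity replaces $\rho(b)$ at fixed contrast.

## Appendix A: The unequally split preconditioner

In this appendix, we prove the two lemmas used by the algorithm. The first rests on a discrete commutator identity of Friedrichs type.

*Proof of Lemma 1.* Let $f$ be one of the functions $a_i$. Put $f_j^+(x)=f(x+e_j/N)$, and let $f_j'$ be the function $\nabla_jf$. The transpose of the discrete product rule is the matrix identity $f\nabla_j^T=\nabla_j^Tf_j^++f_j'$.

Set $V_j=\nabla_jR/K$, so that $R^2+\sum_jV_j^TV_j=1$. Writing $R^{-1}=(1+\nabla^T\nabla/K^2)R$, we obtain
$$RfR^{-1}=RfR+\sum_jV_j^Tf_j^+V_j+\frac1K\sum_jRf_j'V_j. \tag{A1}$$
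The first two terms together are at least $1/2$ as a quadratic form. The last has norm at most $dL/K=1/4$. Hence $\langle v,RfR^{-1}v\rangle\ge\|v\|^2/4$ for real $v$.

Now put $U_i=\nabla_iH^{-1/2}$, so that $\sum_iU_i^TU_i+H^{-1}=1$. Fourier multipliers commute, and therefore
$$B=\sum_iU_i^T(Ra_iR^{-1})U_i+H^{-1}. \tag{A2}$$
It follows that $\langle v,Bv\rangle\ge\|v\|^2/4$, which gives $\|B^{-1}\|\le4$.

Equations (A1) and (A2) express $B$ as a sum of $O(d^2)$ products. Each product consists of Fourier multipliers of norm at most one and at most one diagonal matrix of norm at most two. An entry of that diagonal matrix is computed from at most two coefficient values. Each multiplier is block-encoded by quantum Fourier transforms, reversible arithmetic and a controlled rotation. The product and sum rules for block-encodings [16] give the claim. ∎

*Proof of Lemma 2.* At an eigenvalue $\lambda$ of $\nabla^T\nabla$, the operator $Z^2$ has eigenvalue $(1+\lambda)/(1+\lambda/K^2)$. Thus $1\le Z\le K$ and $Z^2\le H$.

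On the Fourier support of $b$ we have $\lambda\le Ck^2$. This gives $\|b\|\le Ck\|H^{-1/2}b\|\le2Ck\|H^{1/2}u\|$, and so
$$\tfrac12\|H^{1/2}u\|^2\le\langle b,u\rangle\le2Ck\|H^{1/2}u\|\,\|u\|.$$
Hence $\|Zu\|\le\min\{K,4Ck\}\|u\|$. On the same support, the eigenvalues of $S$ are at least $ck^{-1}\min\{1,L/k\}=cr/k^2$. ∎

## Appendix B: Random coefficients in three or more dimensions

Here we prove Lemma 3. We first collect estimates that hold for every choice of signs, and then examine the effect of changing one sign.

### 1. Deterministic estimates

Let $Gv=(\nabla v,v)$, so that $H=G^TG$, and let $p_0=2d/(d+2)$. The assumption $d\ge3$ gives $p_0>1$. We use two standard facts, both uniform in $N$.

The first is the Sobolev inequality $\|v\|\le C\|Gv\|_{p_0}$, which follows from its continuous version by multilinear interpolation of $v$.

The second is that $\Pi=GH^{-1}G^T$ is bounded in $\|\cdot\|_p$ for $1<p<\infty$. Its entries have symbols $g_i\bar g_j/\sum_l|g_l|^2$, with $g_0=1/N$ and $g_l=e^{\mathrm i\xi_l}-1$. These are smooth and periodic, and their derivatives of order $\alpha$ are $O(|\xi|^{-|\alpha|})$ on $[-\pi,\pi]^d$. The Mikhlin multiplier theorem and transference [20] bound them on $\ell^p(\mathbb Z^d)$. Applying that bound to periodic sequences, cut off to increasingly large boxes, gives it on the torus.

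Write $A=H+G^TEG$, where $E$ is diagonal with entries at most $\theta$ in magnitude. If $Av=G^Tf$, then $Gv=\Pi(f-EGv)$. For small $\gamma$, this implies
$$\|GA^{-1}G^Tf\|_p\le C\|f\|_p,\qquad p\in\{p_0,2,4\}. \tag{B1}$$
A cube has measure $k^{-d}$, and $1/p_0-1/2=1/d$. The Sobolev and Hölder inequalities therefore give
$$\|A^{-1}G^Tf\|\le Ck^{-1}\|f\|\quad\text{if $f$ is supported in one cube.} \tag{B2}$$

Let $H\psi=h_1\psi$, where $h_1=\Theta(1)$, and put $v_y=A^{-1}y$ for any vector $y$. We have $u-\chi=-A^{-1}G^TEG\chi$, and the same identity holds with $h_1v_\psi$ and $\psi$ in place of $u$ and $\chi$. By Eq. (B1), for $p=2,4$,
$$\|G(u-\chi)\|_p\le C\theta k,\qquad\|G(v_\psi-\psi/h_1)\|_p\le C\theta. \tag{B3}$$
In particular, $\|\nabla u\|_p\le Ck$ and $\|\nabla v_\psi\|_p\le C$.

### 2. Changing one sign

Let $\Delta_QF$ be the value of $F$ at $z_Q=1$ minus its value at $z_Q=-1$. Let $A^Q$ be the matrix $A$ with $z_Q$ flipped. The resolvent identity gives
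$$\Delta_Qu=-2\theta(A^Q)^{-1}\nabla^T\varphi_Q\nabla u. \tag{B4}$$
The same identity for $v_y$, together with Eq. (B1), shows that flipping $z_Q$ changes $\nabla v_y$ by at most $C\theta\|1_Q\nabla v_y\|$ in norm. Consequently,
$$\Delta_Q\langle y,u\rangle=-2\theta\langle\nabla v_y,\varphi_Q\nabla u\rangle+O(\theta^2)\|1_Q\nabla v_y\|\,\|1_Q\nabla u\|. \tag{B5}$$

The Efron–Stein inequality states that $\mathbb E\|F-\mathbb EF\|^2\le\frac14\sum_Q\mathbb E\|\Delta_QF\|^2$ for independent signs. With Eqs. (B2) and (B4), it gives
$$\mathbb E\|u-\mathbb Eu\|^2\le C\theta^2k^{-2}\,\mathbb E\sum_Q\|1_Q\nabla u\|^2\le C\theta^2. \tag{B6}$$
For $X$, we use Eq. (B5), the bound $\|1_Qf\|^2\le k^{-d/2}\|1_Qf\|_4^2$, and the Cauchy–Schwarz inequality over $Q$. This yields
$$\operatorname{Var}X\le C\theta^2k^{-d}\,\mathbb E\big[\|\nabla v_\psi\|_4^2\|\nabla u\|_4^2\big]\le C\theta^2k^{2-d}=C\gamma^2r^2k^{-d}.$$

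### 3. The mean

At $\mu=0$, both $b$ and the law of $a$ are invariant under translations by multiples of $1/k$. Thus $\mathbb E_0u$ contains only frequencies in $k\mathbb Z^d$, and $\mathbb E_0X=0$. Summing $Au=b$ over the grid shows that $u$ has mean zero. Hence, by Eq. (B3),
$$\|\mathbb E_0u-\chi\|\le Ck^{-1}\|\nabla(\mathbb E_0u-\chi)\|\le C\theta. \tag{B7}$$

For any function $F$ of the signs, $\frac{d}{d\mu}\mathbb E_\mu F=\frac12\sum_Q\omega_Q\mathbb E_\mu\Delta_QF$. If $y$ is a unit vector, then $\|\nabla v_y\|\le C$. Summing Eq. (B5) with Cauchy–Schwarz gives $|\frac d{d\mu}\mathbb E_\mu\langle y,u\rangle|\le C\theta k$. At $|\mu|=t/(\theta k)$ we therefore have $\|\mathbb E_\mu u-\mathbb E_0u\|\le Ct$. Together with Eqs. (B6) and (B7), this proves the first bound of the lemma.

For $y=\psi$, Eqs. (B3) and (B5) give the more precise formula
$$\frac d{d\mu}\mathbb E_\mu X=-\frac\theta{h_1}\sum_Q\omega_Q\langle\nabla_1\psi,\varphi_Q\nabla_1\chi\rangle+O(\theta^2k).$$
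The bump $\varphi_Q$ lies on a quarter period where $\chi$ increases. Since $N\ge16k$, we have $\langle\varphi_Q,\nabla_1\chi\rangle=\beta k^{1-d}$, with $\beta=\Theta(1)$ independent of $Q$. On $Q$ we have $\nabla_1\psi=2\sqrt2\pi\omega_Q+O(1/k)$, and $\sum_Q\omega_Q^2=k^d/2$. The sum above is thus $\sqrt2\pi\beta k+O(1)$.

For small $\gamma$ and large $k$, the derivative is at most $-c\theta k$ for all $\mu$. Integrating from $0$ to $-t/(\theta k)$ gives $\mathbb EX\ge ct$. ∎

## Appendix C: Layered coefficients

In this appendix, we prove Lemma 4. All functions depend only on $x_1$. The cells $Q$ are now the $k$ intervals of length $1/k$, and $\varphi_Q$ is the translate of $\operatorname{tent}(4kx_1)$. As before, $\varphi_Q\nabla_1\chi\ge0$, and $\beta:=\langle\varphi_Q,\nabla_1\chi\rangle=\Theta(1)$.

Append a symbol $+1$ to the balanced string. The resulting block has sum $0$ or $2$. Write $q=\lceil40/(\beta\theta)\rceil$ copies of this block into consecutive variables $z_Q$, starting at $x_1=0$. Write $q$ negated copies starting at $x_1=1/2$, and set all other $z_Q$ to zero. Each of the two runs has length
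$$\ell=q(m^j+1)/k=O(m^j/r)=O(m^{-3}),$$
which is at most $1/4$ for large $r$. Define $a_1=\dots=a_d=a$ by
$$1/a=1+\theta\sum_Qz_Q\varphi_Q.$$
For small $\gamma$, this coefficient lies in $\mathcal C_L$ and satisfies $\|a-1\|_\infty\le2\theta$. Each of its values depends on at most one symbol.

Define $w$ by $w(0)=0$ and $\nabla_1w=\sum_Qz_Q\varphi_Q\nabla_1\chi$. It changes monotonically by $\beta z_Q$ across the cell $Q$, and it is periodic because $\sum_Qz_Q=0$. Since $\theta a\nabla w=(1-a)\nabla\chi$, we have $\theta(A-1)w=(H-A)\chi$. The solution is therefore exactly
$$u=\chi+\theta(1-A^{-1})w.$$
The matrix $A$ fixes constants. On functions of mean zero, $\nabla^T\nabla\ge16$ and so $A\ge9$. Writing $\bar w$ for the mean of $w$, we conclude that
$$\tfrac89\theta\|w-\bar w\|\le\|u-\chi\|\le\theta\|w\|. \tag{C1}$$

Suppose the string has sum $-1$. Then every block has sum zero, and $w$ vanishes outside the two runs. A prefix of a balanced string consists of at most $m$ complete blocks of each depth below $j$, so its sum has magnitude at most $jm$. Hence
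$$\|w\|^2\le2\ell\beta^2j^2m^2=O(j^2/m).$$
This tends to zero as $r$ grows, because $m=2^{\Theta(\sqrt{\log r})}$. By Eq. (C1), the coefficient is quiet.

Suppose the sum is $+1$. Then $w=2q\beta$ on $[\ell,1/2]$ and $w=0$ on $[1/2+\ell,1]$. Each of these sets has measure at least $1/4$, so $\|w-\bar w\|\ge q\beta/\sqrt2$. Equation (C1) gives $\|u-\chi\|\ge25$, and the coefficient is loud. ∎

## Appendix D: Weights adapted to the right-hand side

### 1. Construction of the weight

We construct the matrix $W$ of Lemma 5 by combining Rubio de Francia's iteration with the Schur test [20].

The heat kernel on $\mathbb Z$ is unimodal, with maximum $O(\min\{1,s^{-1/2}\})$ at time $s$. Its total variation is twice its maximum, and periodization does not increase that variation. The kernel of $\nabla_ie^{-t\nabla^T\nabla}$ thus has absolute sum at most
$$C\min\{N,t^{-1/2}\}. \tag{D1}$$
Let $\bar\Gamma$ be the symmetric convolution matrix with entries $\sum_{i,j}|\Gamma_{ij}(x,y)|$. We use $H^{-1}=\int_0^\infty e^{-t}e^{-t\nabla^T\nabla}dt$ and apply Eq. (D1) twice at time $t/2$. The row sums of $\bar\Gamma$ are then at most
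$$C\int_0^\infty e^{-t}\min\{N^2,1/t\}\,dt=:D=O(n).$$
The same integral shows that $H^{-1}$ has positive entries.

Put $f=|\nabla u_0|$ and define the positive functions
$$F=\sum_{j\ge0}\Big(\frac{\bar\Gamma}{2D}\Big)^j(f+\sigma),\qquad \Phi=H^{-1}F,\qquad W=\sqrt{\Phi/F}.$$
Convolutions commute, so $\bar\Gamma F\le2DF$, $\bar\Gamma\Phi\le2D\Phi$ and $\|H^{-1/2}F\|\le4\sigma$. Since $f\le F$, we obtain the first bound, $\|W\nabla u_0\|^2\le\langle F,\Phi\rangle\le16\sigma^2$.

For a vector field $g$, Cauchy–Schwarz gives the pointwise inequality
$$|\Gamma g|^2\le(\bar\Gamma F)\,\bar\Gamma(|g|^2/F)\le2DF\,\bar\Gamma(|g|^2/F).$$
Multiplying by $\Phi/F$ and averaging gives the second bound:
$$\|W\Gamma g\|^2\le2D\langle\bar\Gamma\Phi,|g|^2/F\rangle\le4D^2\|Wg\|^2.$$
For the third, use $2g(x)\cdot g(y)\le|g(x)|^2F(y)/F(x)+|g(y)|^2F(x)/F(y)$ and the positivity of $H^{-1}$. These yield
$$\|Jg\|^2\le\langle g,H^{-1}g\rangle\le\langle|g|^2,\Phi/F\rangle=\|Wg\|^2.$$

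### 2. A resonant perturbation

We have $f\le\sum_if_i$, where $f_i=|\nabla_iu_0|$. Since $H^{-1}$ has positive entries, some $i$ satisfies $\|H^{-1/2}f_i\|\ge\sigma/d$. Among the $n$ frequency shells $2^j\le1+|\xi|_\infty<2^{j+1}$, choose one that carries at least a fraction $1/n$ of $\|H^{-1/2}f_i\|^2$.

Let $m_i(\xi)$ be the symbol of $H^{-1}\nabla_i^T$. For $\xi$ in the chosen shell, at least one of $\xi_i$ and $\xi_i+2^j$ has distance at least $2^{j-1}$ from $N\mathbb Z$. Both $\xi$ and $\xi+2^je_i$ have size $O(2^j)$. Hence
$$|m_i(\xi)|^2+|m_i(\xi+2^je_i)|^2\ge c4^{-j}.$$
By Parseval's identity, one of the three functions $\zeta=1$, $\cos(2\pi2^jx_i)$ and $\sin(2\pi2^jx_i)$ satisfies $\|H^{-1}\nabla_i^T(\zeta f_i)\|\ge c\sigma/\sqrt n$. Take $z=\zeta\operatorname{sign}(\nabla_iu_0)$ on edges of direction $i$, and $z=0$ on the others. This completes the proof of Lemma 5. ∎

### 3. Two examples in three dimensions

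Let $b$ be a point source, scaled so that all its Fourier coefficients equal one. Every $u_a$ has mean one, so $\|u_a\|\ge1$. The field $g_t=\nabla e^{-t\nabla^T\nabla}b$ satisfies $\|g_t\|_1\le Ct^{-1/2}$ by Eq. (D1), and $\|g_t\|_2\le Ct^{-5/4}$ by Parseval's identity. Interpolation gives $\|g_t\|_{6/5}\le Ct^{-3/4}$. The dual of the Sobolev inequality $\|v\|_6\le C\|H^{1/2}v\|$ now yields
$$\sigma\le C\|\nabla u_0\|_{6/5}\le C\int_0^\infty e^{-t}t^{-3/4}dt=O(1).$$
Hence $\rho=O(1)$.

Next let $b$ have independent centered Gaussian entries of equal variance, scaled so that each Fourier coefficient has mean square one. Summing over the eigenvalues $\lambda$ of $\nabla^T\nabla$ gives $\mathbb E\|u_0\|^2=\sum(1+\lambda)^{-2}=O(1)$. Each $\nabla_1u_0(x)$ is Gaussian with variance $\frac13\sum\lambda(1+\lambda)^{-2}=\Theta(N)$, so its magnitude is below $c\sqrt N$ with probability at most $0.01$.

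By Markov's inequality, with probability at least $0.9$ we have $\|u_0\|\le C$ and $f\ge c\sqrt N$ on at least half of the grid. Since $\sigma$ is at least the mean of $f$, it follows that $\rho\ge\sigma/\|u_0\|=\Omega(\sqrt N)$.
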